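\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Collapse in density of Kalman error covariance matrices onto the strictly
unstable subspace in detectable linear systems with deterministic evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, outside a set of times of density zero, the neutral Lyapunov
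directions do not contribute to the asymptotic rank of the Kalman error
covariance matrices. This holds for every linear, discrete, time-varying perfect
model that has bounded propagators and satisfies a detectability condition
weaker than uniform complete observability. No stationarity, Lyapunov regularity
or invertibility is needed. Along the remaining times the known bound on the
rank, the number of non-negative Lyapunov exponents, is replaced by the number of
positive ones, and the covariances concentrate on the strictly unstable subspace.
The number of times at which a given tolerance is exceeded is at most logarithmic
in the growth of the neutral modes, by a non-asymptotic estimate of optimal
order. For regular detectable systems with a positive definite prior and bounded
observation precision, we determine all the ranks compatible with given
exponents. If in addition the propagators are ergodic with bounded inverses, we
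find the order in probability of every neutral eigenvalue.
\end{abstract}

\section{Introduction}

Data assimilation, as state estimation is called in the geosciences, combines a
dynamical model with partial and noisy measurements. In the linear Gaussian case
the Kalman filter computes the posterior law exactly \cite{Jazwinski,Kalman}, and
most of its cost lies in the forecast and analysis error covariance matrices. For
chaotic models without model error these matrices turn out to be nearly singular.
Trevisan and Palatella \cite{TP} reported that their rank settles at the number
of positive and null Lyapunov exponents. The algorithms of assimilation in the
unstable subspace (AUS) \cite{TP,TU} exploit this reduction.

Write $d_+$ for the number of positive exponents and $d_0$ for the number of
non-negative ones. Gurumoorthy, Grudzien, Apte, Carrassi and Jones \cite{GGACJ}
proved, for uniformly completely observable linear systems, that the asymptotic
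rank is at most $d_0$ and that the stable backward Lyapunov vectors are
asymptotically null vectors. Bocquet et al.\ \cite{BGACGJ} allowed singular
initial covariances, removed observability from the rank bound and gave
exponential upper bounds for the stable eigenvalues; see \cite{survey} for a
review. Both arguments rest on the contraction of the propagator, so they say
nothing about the $d_0-d_+$ neutral directions. In the convergence theorem of
\cite{BGACGJ} those directions are handled by an extra hypothesis, namely that
the information along them tends to infinity. This hypothesis can fail even when
the whole state is observed (Proposition~\ref{prop:polya}). The neutral modes are
well understood for autonomous systems \cite{dSGG,RQM}. For time-varying systems,
stability of the filter under observability is studied in \cite{NZ,RAV,Zhang},
with rates of convergence in particular cases.

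The present work determines the contribution of the neutral directions for
arbitrary bounded, detectable systems. Our main estimate,
Theorem~\ref{thm:count}, concerns the directions in which the propagator has
amplified errors by a factor of at most $g$. It states that the variance in such
a direction can exceed $\epsilon$ at no more than
$O(\epsilon^{-1}\log(2+g^2/\epsilon))$ times in total. In
Theorems~\ref{thm:rank} and~\ref{thm:null} we deduce that, off a set of times of
density zero, the asymptotic rank is at most $d_+$ and the neutral directions
join the stable ones in the null space. No times have to be discarded when the
neutral solutions are bounded. Theorem~\ref{thm:major} extends the rank bound to
the whole spectrum, which it compares with the positive exponents by
majorization inequalities.

These results are sharp. Proposition~\ref{prop:sharp} shows that the count has
the right order and that boundedness cannot be relaxed to any unbounded rate of
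growth. Theorem~\ref{thm:converse} lists exactly the ranks and the mean
information spectra that occur for given exponents, among regular detectable
systems with a positive definite prior and bounded observation precision. For
such systems with ergodic, boundedly invertible propagators,
Theorem~\ref{thm:ergodic} gives the order in probability of each neutral
eigenvalue. For the tangent dynamics of a flow with a single null exponent this
order is $1/n$, and the asymptotic rank is $d_+$ with no exceptional times.

The main estimate uses a determinant argument from stochastic regression
\cite{LW}, known in online learning as the elliptical potential lemma \cite{APS}.
Its use for counting resembles the bound on the eluder dimension of linear models
in \cite{RVR}. Our contribution is to apply it to a selected part of the
propagator at a selected set of times, which removes the unstable growth from the
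determinant. The equality case of our majorization is a Bode-type identity, known
in various forms; see \cite{LE} for autonomous systems and \cite{ST} for Lyapunov
exponents. Majorization conditions of a different kind occur in the control of
autonomous systems over communication channels \cite{CWQ}.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:nonaut} treats
general non-autonomous systems: the assumptions are in
Sections~\ref{sec:setup}--\ref{sec:detect}, the main results in
Sections~\ref{sec:rank}--\ref{sec:major}, and their converses in
Section~\ref{sec:sharp}. Stationary and autonomous systems are the subject of
Section~\ref{sec:stat}, and Section~\ref{sec:disc} discusses the scope of the
results.

\section{Notations}\label{sec:notation}

The state space is $\R^d$ with the Euclidean norm, and matrices carry the
operator norm. The singular values $\sigma_j(Z)$ of a matrix, and the eigenvalues
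$\lambda_j(Z)$ of a symmetric matrix, are listed in non-increasing order, with
$\sigma_{d+1}=\lambda_{d+1}=0$. Symmetric matrices are ordered as quadratic
forms, and $Z|_F$ is the restriction of $Z$ to a subspace $F$. We put
$t^+=\max(t,0)$ and $\log^+t=(\log t)^+$. The density of a set $\T$ of positive
integers is $\lim_n \#(\T\cap[1,n])/n$.

\begin{definition}[Ranks]
A sequence $a_n\ge0$ tends to zero \emph{in density} if $\{n:a_n>\epsilon\}$ has
density zero for every $\epsilon>0$; equivalently, if $a_n\to0$ along a set of
density one. The \emph{asymptotic rank} of a sequence of matrices $Z_n\ge0$ is
the least $r\geq 0$ such that $\lambda_{r+1}(Z_n)\to0$. Its \emph{essential rank}
is the least $r\geq 0$ such that $\lambda_{r+1}(Z_n)\to0$ in density.
\end{definition}

\begin{definition}[Majorization]
Let $z,y\in\R^d$ have non-increasing entries. Then $z$ \emph{majorizes} $y$ if
$\sum_{j>r}z_j\le\sum_{j>r}y_j$ for $0\le r<d$, with equality for $r=0$.
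\end{definition}

Besides the Courant--Fischer min-max principle, we use three classical facts
\cite{HJ,MOA}.
\begin{itemize}
\item \emph{Fischer's inequality.} The determinant of a positive definite block
matrix is at most the product of the determinants of its diagonal blocks.
\item \emph{Horn's inequality.}
$\prod_{j\le r}\sigma_j(XY)\le\prod_{j\le r}\sigma_j(X)\sigma_j(Y)$, with
equality for $r=d$.
\item \emph{Rado's theorem.} If $z$ majorizes $y$, then $y$ is a convex
combination of permutations of $z$.
\end{itemize}

\section{Non-autonomous systems}\label{sec:nonaut}

\subsection{Set up and assumptions}\label{sec:setup}

We consider the perfect model
\begin{equation}\label{eq:system}
x_n=A_nx_{n-1},\qquad y_n=H_nx_n+q_n,\qquad n\ge1,
\end{equation}
where $x_0,q_1,q_2,\dots$ are independent Gaussian vectors with covariances
$\Delta_0\ge0$ and $Q_n>0$. \emph{Throughout the paper $\|A_n\|\le c_A$ for all
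$n$.} The matrices $A_n$ and $\Delta_0$ may be singular. The forecast and
analysis error covariances obey
\begin{equation}\label{eq:kf}
\Sigma_n=A_n\Delta_{n-1}A_n^T,\qquad
\Delta_n=\Sigma_n-\Sigma_nH_n^T(H_n\Sigma_nH_n^T+Q_n)^{-1}H_n\Sigma_n .
\end{equation}
Let $B_{k:n}=A_n\cdots A_{k+1}$, with $B_{n:n}=I$, and write $B_n=B_{0:n}$. Put
$R=\Delta_0^{1/2}$ and
\[
\Omega_n=H_n^TQ_n^{-1}H_n,\qquad
\Theta_n=\sum_{k=1}^nB_k^T\Omega_kB_k,\qquad
\Gamma_n=I+R\Theta_nR .
\]
The solution of \eqref{eq:kf} is the following symmetric form of
\cite[(2.13)]{BGACGJ}:
\begin{equation}\label{eq:solution}
\Sigma_n=B_nR\,\Gamma_{n-1}^{-1}RB_n^T,\qquad
\Delta_n=B_nR\,\Gamma_n^{-1}RB_n^T .
\end{equation}
Indeed, the formula for $\Delta_{n-1}$ gives the one for $\Sigma_n$. The Woodbury
identity, applied to $\Gamma_n=\Gamma_{n-1}+(H_nB_nR)^TQ_n^{-1}(H_nB_nR)$, then
gives the one for $\Delta_n$.

We call the system \emph{fully observed} if $H_n=Q_n=\Delta_0=I$. In that case
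$\Gamma_n$ and $\Delta_n$ reduce to
\[
T_n=\sum_{k=0}^nB_k^TB_k\qquad\text{and}\qquad D_n=B_nT_n^{-1}B_n^T ,
\]
two matrices that depend on the dynamics alone. The eigenvalues of $D_n$ are
those of $T_n^{-1/2}B_n^TB_nT_n^{-1/2}$. They are therefore the min-max values of
the quotient
\begin{equation}\label{eq:quotient}
\varphi_n(v)=\frac{\|B_nv\|^2}{\sum_{k=0}^n\|B_kv\|^2}\in[0,1],\qquad v\ne0 .
\end{equation}

\subsection{Lyapunov exponents}\label{sec:lyap}

We use Lyapunov's definition, which applies to every bounded sequence $(A_n)$.
Let
\[
\chi(v)=\limsup_{n\to\infty}\frac1n\log\|B_nv\|,\qquad
\mu_j=\min_{\dim F=d-j+1}\ \max_{v\in F}\chi(v),
\]
so that $\mu_1\ge\dots\ge\mu_d\ge-\infty$. Let $d_+$ and $d_0$ be the numbers of
positive and of non-negative exponents. The subspaces
\[
W_s=\{\chi<0\}\ \subset\ W_b=\{v:\sup_n\|B_nv\|<\infty\}\ \subset\ W_0=\{\chi\le0\}
\]
have codimensions $d_0\ge d_b\ge d_+$, where this defines $d_b$. Expanding in a
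basis shows that $\|B_n|_{W_b}\|$ is bounded and that, for every subspace $F$,
\begin{equation}\label{eq:growth}
\limsup_{n\to\infty}\frac1n\log\|B_n|_F\|=\max_{v\in F}\chi(v).
\end{equation}
The system is \emph{regular} if $\frac1n\log\sigma_j(B_n)\to\mu_j>-\infty$ for
every $j$. This is the situation provided by Oseledets' theorem and considered in
\cite{BGACGJ,GGACJ}. We assume it only where we say so.

\subsection{Observability and detectability}\label{sec:detect}

\begin{definition}
The system \eqref{eq:system} is \emph{detectable} if there is a constant $\gamma$
such that
\begin{equation}\tag{D}
T_n\le\gamma\,(I+\Theta_n)\qquad\text{for all }n\ge0 .
\end{equation}
\end{definition}

In words, the energy of a trajectory is controlled by its initial value and the
energy of its output. For lower bounds on the covariances we shall also need
\begin{equation}\tag{P}
\Delta_0>0\qquad\text{and}\qquad\Omega_n\le c_\Omega I\quad\text{for all }n\geq 1 .
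\end{equation}

\begin{lemma}\label{lem:detect}
Each of the following conditions implies \textup{(D)}.
\begin{enumerate}
\item[(i)] Uniform complete observability: for some $p\ge1$ and $\alpha>0$,
\[
\sum_{i=0}^{p-1}B_{n:n+i}^T\Omega_{n+i}B_{n:n+i}\ge\alpha I\qquad\text{for all }n\ge1 .
\]
\item[(ii)] The $Q_n$ are bounded, and there are bounded gains $L_n$ such that
the matrices $F_n=(I-L_nH_n)A_n$ satisfy $\|F_k\cdots F_{l+1}\|\le C\rho^{k-l}$
for all $k\ge l\geq 0$, with $\rho<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_k=B_kv$. In case (i) we have $\|x_k\|\le c_A^k\|v\|$ for $k<p$, and for
$k\ge p$
\[
\|x_k\|^2\le c_A^{2(p-1)}\|x_{k-p+1}\|^2
\le\frac{c_A^{2(p-1)}}{\alpha}\sum_{l=k-p+1}^kx_l^T\Omega_lx_l .
\]
Summing over $k\le n$ gives (D). In case (ii), the identity
$x_k=F_kx_{k-1}+L_kH_kx_k$ yields
$\|x_k\|\le C\rho^k\|v\|+C'\sum_{l=1}^k\rho^{k-l}\|H_lx_l\|$. Now (D) follows
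from Young's convolution inequality and
$\|H_lx_l\|^2\le\|Q_l\|\,x_l^T\Omega_lx_l$.
\end{proof}

In \cite{GGACJ} condition (i) is written, with $p=d$, as a lower bound on a
determinant. The two forms agree when the $\Omega_n$ are bounded. The next lemma
compares a detectable filter with the fully observed one. We fix the constants
\[
\delta=\max(1,\|\Delta_0\|),\qquad \kappa=\delta\gamma(1+c_A^2).
\]

\begin{lemma}\label{lem:compare}
For $n\ge1$ one always has
$\Delta_n\le\Sigma_n\le\delta B_n(I+\Theta_{n-1})^{-1}B_n^T$. Under \textup{(D)},
$\Sigma_n\le\kappa D_n\le\kappa I$. Under \textup{(P)}, $\Delta_n\ge\kappa'D_n$,
where $1/\kappa'=\max(\|\Delta_0^{-1}\|,c_\Omega)$.
\end{lemma}

\begin{proof}
The inequality $\Delta_n\le\Sigma_n$ is clear from \eqref{eq:kf}. If
$\Delta_0>0$, then
$R\Gamma_n^{-1}R=(\Delta_0^{-1}+\Theta_n)^{-1}\le\delta(I+\Theta_n)^{-1}$, and
the resulting bound on $R\Gamma_n^{-1}R$ extends to $\Delta_0\ge0$ by continuity.
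This proves the first claim. Since $B_n^TB_n\le c_A^2B_{n-1}^TB_{n-1}$, we have
\begin{equation}\label{eq:step}
T_n\le(1+c_A^2)T_{n-1},
\end{equation}
which together with (D) gives the second. Under (P),
$\Delta_0^{-1}+\Theta_n\le T_n/\kappa'$, which gives the third.
\end{proof}

\subsection{The asymptotic rank deficiency of the error covariance}\label{sec:rank}

We start with a form of the elliptical potential lemma \cite{APS,LW}. Here and
below, $m\log(1+t/m)$ is read as $0$ when $m=0$.

\begin{lemma}\label{lem:potential}
Let $G_1,G_2,\dots$ be linear maps from a Euclidean space to $\R^d$, and let $S$
be a subspace of codimension $m$ of their domain. Let $\T$ be a set of $N$
positive integers, and for $n\in\T$ let $u_n$ be a unit vector with
$\|G_n^Tu_n\|\le g$. Then
\[
\sum_{n\in\T}u_n^TG_n\Big(I+\sum_{k=1}^nG_k^TG_k\Big)^{-1}G_n^Tu_n
\le m\log\Big(1+\frac{Ng^2}{m}\Big)+\sum_{n\in\T}\|G_n|_S\|^2 .
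\]
\end{lemma}

\begin{proof}
Put $w_n=G_n^Tu_n$ and $U_n=I+\sum_{k\in\T,\,k\le n}w_kw_k^T$. Since
$w_kw_k^T\le G_k^TG_k$, the term of index $n$ on the left is at most
$w_n^TU_n^{-1}w_n$. For $n\in\T$ we have
$\det U_{n-1}=(1-w_n^TU_n^{-1}w_n)\det U_n$, and hence
\[
w_n^TU_n^{-1}w_n\le\log\det U_n-\log\det U_{n-1}.
\]
The left side of the lemma is thus at most $\log\det U$, where
$U=I+\sum_{n\in\T}w_nw_n^T$.

Apply Fischer's inequality to $U$ in the decomposition $S^\perp\oplus S$. The
block on $S^\perp$ has size $m$ and trace at most $m+Ng^2$, so its determinant is
at most $(1+Ng^2/m)^m$. The orthogonal projection of $w_n$ on $S$ has norm at
most $\|G_n|_S\|$. Since $\log\det(I+Z)\le\operatorname{tr}Z$ for $Z\ge0$, the
block on $S$ has log-determinant at most $\sum_{n\in\T}\|G_n|_S\|^2$.
\end{proof}

Fix a subspace $S\subset\R^d$ of codimension $m$ for which
$\beta=\sum_{n\ge1}\|B_n|_S\|^2$ is finite. One may always take $S=\{0\}$, with
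$m=d$ and $\beta=0$, or $S=W_s$, with $m=d_0$.

\begin{theorem}\label{thm:count}
Consider the system \eqref{eq:system} under \textup{(D)}, with any
$\Delta_0\ge0$. Let $\epsilon>0$ and $g\ge0$. The total number of times $n\ge1$
at which some unit vector $u$ satisfies
\[
\|B_n^Tu\|\le g\qquad\text{and}\qquad u^T\Sigma_nu>\epsilon
\]
is at most
\begin{equation}\label{eq:count}
N(\epsilon,g)=\frac{2\kappa}{\epsilon}
\Big(m\log^+\frac{2\kappa g^2}{\epsilon}+\beta\Big).
\end{equation}
Moreover, for any set $\T$ of $N$ times and any unit vectors $u_n$ with
$\|B_n^Tu_n\|\le g$,
\begin{equation}\label{eq:sum}
\sum_{n\in\T}u_n^T\Sigma_nu_n\le
\kappa\Big(m\log\Big(1+\frac{Ng^2}{m}\Big)+\beta\Big).
\end{equation}
Both statements also hold for $\Delta_n$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:compare}, $\Delta_n\le\Sigma_n\le\kappa D_n$. So \eqref{eq:sum}
follows from Lemma~\ref{lem:potential} with $G_n=B_n$. Now let $\T$ consist of
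$N$ of the times in the first statement, so that the left side of \eqref{eq:sum}
is at least $N\epsilon$. If $m=0$, this gives $N\le\kappa\beta/\epsilon$.
Otherwise set $t=N\epsilon/(\kappa m)$ and $a=\kappa g^2/\epsilon$. Since
$1+at\le\max(1,2a)(1+t/2)$, we obtain
\[
t\le\log(1+at)+\frac\beta m\le\log^+(2a)+\frac t2+\frac\beta m .
\]
This is the inequality $N\le N(\epsilon,g)$.
\end{proof}

\begin{theorem}\label{thm:rank}
Consider the system \eqref{eq:system} under \textup{(D)}, with any
$\Delta_0\ge0$. Let $0\le r<d$ and $g_n=\max_{1\le k\le n}\sigma_{r+1}(B_k)$.
Then, for all $n$ and $\epsilon>0$,
\[
\#\{k\le n:\lambda_{r+1}(\Sigma_k)>\epsilon\}\le N(\epsilon,g_n),\qquad
\sum_{k=1}^n\lambda_{r+1}(\Sigma_k)\le\kappa d\log\Big(1+\frac{ng_n^2}{d}\Big).
\]
Consequently the following hold for both $(\Sigma_n)$ and $(\Delta_n)$.
\begin{enumerate}
\item[(i)] If $\limsup\frac1n\log\sigma_{r+1}(B_n)\le0$, the essential rank is at
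most $r$. In particular, the essential rank is at most $d_+$, the number of
\textbf{positive} Lyapunov exponents.
\item[(ii)] If $\sigma_{r+1}(B_n)$ is bounded, the asymptotic rank is at most
$r$. In particular, the asymptotic rank is at most $d_b\le d_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k\le n$. Every unit vector $u$ in the span of the last $d-r$ left singular
vectors of $B_k$ has $\|B_k^Tu\|\le g_n$. By the min-max principle, one of them
has $u^T\Sigma_ku\ge\lambda_{r+1}(\Sigma_k)$. The two inequalities now follow
from Theorem~\ref{thm:count}, with $S=\{0\}$ for the second.

In case (i) we have $\log^+g_n=o(n)$, so $N(\epsilon,g_n)=o(n)$. In case (ii),
$N(\epsilon,g_n)$ is bounded in $n$. Finally,
$\sigma_{r+1}(B_n)\le\|B_n|_W\|$ for every subspace $W$ of codimension $r$.
Taking $W=W_0$ and using \eqref{eq:growth} gives the bound $d_+$, and taking
$W=W_b$ gives the bound $d_b$.
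\end{proof}

\begin{remark}\label{rem:partial}
The bounds $d_+$ and $d_b$ do not require the unstable modes to be observed.
Suppose that (D) holds only as an inequality of quadratic forms on a subspace $W$
of codimension $r$. The first claim of Lemma~\ref{lem:compare}, the min-max
principle and \eqref{eq:step} give
\[
\lambda_{r+1}(\Sigma_n)\le
\delta\max_{v\in W\setminus\{0\}}\frac{\|B_nv\|^2}{v^T(I+\Theta_{n-1})v}
\le\kappa\max_{v\in W\setminus\{0\}}\varphi_n(v).
\]
The last maximum is the norm of $G_n(I+\sum_{k=1}^nG_k^TG_k)^{-1}G_n^T$ for
$G_k=B_k|_W$. Lemma~\ref{lem:potential} therefore bounds
$\sum_{n\in\T}\lambda_{r+1}(\Sigma_n)$ as in \eqref{eq:sum}, with $m=d-r$,
$\beta=0$ and $g=\max_{n\in\T}\|B_n|_W\|$. The bounds $d_+$ and $d_b$ follow as
before from detectability on $W_0$ and on $W_b$, respectively. On $W_s$
detectability is automatic, and we recover the unconditional bound $d_0$ of
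\cite{BGACGJ}. The example $A_n=I$, $H_n=0$ shows that some observation of the
neutral modes is necessary.
\end{remark}

\subsection{Null space characterization and the strictly unstable subspace}\label{sec:null}

Let $V$ be any complement of $W_0$. Then $B_nV$ is the span of the first $d_+$
vectors produced by the QR method when these start in $V$. In the setting of
Oseledets' theorem (Section~\ref{sec:ergodic}) one can take for $V$ the unstable
space. In that case $B_nV$ is spanned by the backward Lyapunov vectors with
positive exponents, and $(B_nV)^\perp$ by the \emph{neutral and stable} ones
\cite{LV}.

\begin{theorem}\label{thm:null}
Consider the system \eqref{eq:system} under \textup{(D)}, with any
$\Delta_0\ge0$. Let $\R^d=V\oplus W$, let $P_W$ be the projection on $W$ along
$V$, and let $\Pi_n$ be the orthogonal projection on $(B_nV)^\perp$. Put
$g_n=\|P_W\|\max_{1\le k\le n}\|B_k|_W\|$. Then, for all $n$ and $\epsilon>0$,
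\[
\#\big\{k\le n:\max(\|\Sigma_k\Pi_k\|,\|\Delta_k\Pi_k\|)>\epsilon\big\}
\le N(\epsilon^2/\kappa,\,g_n).
\]
In particular, $\|\Sigma_n\Pi_n\|$ and $\|\Delta_n\Pi_n\|$ tend to zero in
density if $W=W_0$, and tend to zero if $W\subset W_b$.
\end{theorem}

\begin{proof}
Let $k\le n$ and let $u\perp B_kV$ be a unit vector. For every $x$ we have
$u^TB_kx=u^TB_kP_Wx$, so $\|B_k^Tu\|\le g_n$. If $Z$ is $\Sigma_k$ or $\Delta_k$,
then $0\le Z\le\Sigma_k\le\kappa I$, and so
\[
\|Z\Pi_k\|^2=\|\Pi_kZ^2\Pi_k\|\le\kappa\|\Pi_k\Sigma_k\Pi_k\| .
\]
Hence $\|Z\Pi_k\|>\epsilon$ implies $u^T\Sigma_ku>\epsilon^2/\kappa$ for some
such $u$, and Theorem~\ref{thm:count} applies. Finally, $\log^+g_n=o(n)$ for
$W=W_0$, and $g_n$ is bounded for $W\subset W_b$.
\end{proof}

The case $W=W_s$ corresponds to the null space theorem of \cite{GGACJ}. Since $d$
does not occur in \eqref{eq:count}, the argument also covers dissipative systems
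of infinite dimension.

\begin{corollary}\label{cor:hilbert}
Replace $\R^d$ by a real Hilbert space and $A_n,H_n,\Delta_0$ by bounded
operators, with $\|A_n\|\le c_A$ and finite-dimensional observations. Define
$\Sigma_n,\Delta_n$ by \eqref{eq:kf}. Assume \textup{(D)}, and assume that
$\beta<\infty$ for some closed subspace $S$ of finite codimension $m$. Then
Theorem~\ref{thm:count} holds. The subspaces $W_0$ and $W_b$ are closed and of
finite codimension, and Theorem~\ref{thm:null} holds for each of them.
\end{corollary}

\begin{proof}
Formula \eqref{eq:solution} and the upper bounds of Lemma~\ref{lem:compare} use
only the Woodbury identity, norm continuity and the fact that inversion reverses
order. All three are valid for bounded operators. In Lemma~\ref{lem:potential},
take the determinants on the sum of $S^\perp$ and the span of the projections of
the $w_n$ on $S$. This space is finite-dimensional, contains the $w_n$ and is
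invariant under the $U_n$. This proves Theorem~\ref{thm:count}.

Each of $W_0$ and $W_b$ contains $S$, so it is the sum of $S$ and a
finite-dimensional space. Hence it is closed, $P_W$ is bounded,
$\|B_n|_{W_0}\|$ grows subexponentially and $\|B_n|_{W_b}\|$ is bounded. The
proof of Theorem~\ref{thm:null} uses nothing else.
\end{proof}

\subsection{Majorization of the Lyapunov spectrum}\label{sec:major}

We return to $\R^d$. The numbers
\[
\ell_j(n)=\log\big(1+\lambda_j(\Omega_n^{1/2}\Sigma_n\Omega_n^{1/2})\big),
\qquad 1\le j\le d,
\]
measure the information that the $n$th analysis gains in each of its principal
directions. We call $\lim_n\frac1n\sum_{k\le n}(\ell_1(k),\dots,\ell_d(k))$, when
it exists, the \emph{mean information spectrum}.

\begin{lemma}\label{lem:major}
For every system \eqref{eq:system}, every $n$ and $0\le r<d$,
\[
\sum_{k=1}^n\sum_{j>r}\ell_j(k)\le\sum_{j>r}\log\lambda_j(\Gamma_n),
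\]
with equality for $r=0$.
\end{lemma}

\begin{proof}
Let $Z_k=\Gamma_k^{1/2}\Gamma_{k-1}^{-1/2}$ and
$Y_k=\Omega_k^{1/2}B_kR\,\Gamma_{k-1}^{-1/2}$. Then $Z_k^TZ_k=I+Y_k^TY_k$, and
$Y_kY_k^T=\Omega_k^{1/2}\Sigma_k\Omega_k^{1/2}$ by \eqref{eq:solution}. Hence
$\ell_j(k)=2\log\sigma_j(Z_k)$. Since $Z_n\cdots Z_1=\Gamma_n^{1/2}$, Horn's
inequality gives
$\sum_{j\le r}\log\lambda_j(\Gamma_n)\le\sum_k\sum_{j\le r}\ell_j(k)$, with
equality for $r=d$. Subtracting the inequality from the equality proves the
lemma.
\end{proof}

\begin{theorem}\label{thm:major}
Consider the system \eqref{eq:system}, and let $0\le r<d$.
\begin{enumerate}
\item[(i)] If $\Omega_n\le c_\Omega I$ for all $n$, then, with no detectability
assumption,
\[
\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\sum_{j>r}\ell_j(k)\le2\sum_{j>r}\mu_j^+ .
\]
\item[(ii)] Under \textup{(D)},
\[
\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\sum_{j>r}\lambda_j(\Sigma_k)
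\le2\kappa\sum_{j>r}\mu_j^+ .
\]
\item[(iii)] If the system is regular and satisfies \textup{(D)} and
\textup{(P)}, then for $r=0$ the limit in \textup{(i)} exists and equality holds.
Moreover, for every $j$,
\[
\lim_{n\to\infty}\frac1n\log\lambda_j(\Delta_n)
=\lim_{n\to\infty}\frac1n\log\lambda_j(\Sigma_n)=2\min(\mu_j,0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F$ attain the minimum in the definition of $\mu_j$. By the min-max
principle, $\lambda_j(T_n)\le\sum_{k=0}^n\|B_k|_F\|^2$. So \eqref{eq:growth}
gives
\begin{equation}\label{eq:Tgrowth}
\limsup_{n\to\infty}\frac1n\log\lambda_j(T_n)\le2\mu_j^+ .
\end{equation}
Part (i) follows from Lemma~\ref{lem:major} and
$\lambda_j(\Gamma_n)\le1+\delta c_\Omega\lambda_j(T_n)$.

For (ii), apply (i) to the fully observed system with the same propagators. If
its forecast covariance has $j$th eigenvalue $\lambda$ at time $k$, then
$\lambda_j(D_k)=\lambda/(1+\lambda)\le\log(1+\lambda)$. It remains to use
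$\Sigma_k\le\kappa D_k$.

For (iii), note that $\lambda_j(T_n)\ge1+\sigma_j(B_n)^2$ for $n\geq 1$. By
regularity, \eqref{eq:Tgrowth} is then a limit and an equality. Also
\[
\det\Gamma_n=\det\Delta_0\,\det(\Delta_0^{-1}+\Theta_n)
\ge(\delta\gamma)^{-d}\det\Delta_0\,\det T_n ,
\]
so the equality in Lemma~\ref{lem:major} proves the first claim. Next,
$\lambda_j(D_n)\le\min(1,\sigma_j(B_n)^2)$, so that
$\limsup\frac1n\log\lambda_j(D_n)\le2\min(\mu_j,0)$ for each $j$. On the other
hand,
\[
\frac1n\sum_j\log\lambda_j(D_n)=\frac1n\log\frac{(\det B_n)^2}{\det T_n}
\longrightarrow2\sum_j\min(\mu_j,0).
\]
Each term must therefore converge to its upper bound, and
Lemma~\ref{lem:compare} completes the proof.
\end{proof}

Part (ii) is a robust form of the rank bound: the mean variance left outside the
$r$ leading eigendirections is at most proportional to the sum of the positive
exponents left out. Part (iii) shows that the exponential upper bounds of
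\cite{BGACGJ} for the stable eigenvalues give the exact rates.

\subsection{Sharpness of the bounds}\label{sec:sharp}

The examples of this section are diagonal and fully observed, so they satisfy (P)
and (D) with $\gamma=\delta=1$. We build them by prescribing the forecast
variances.

\begin{lemma}\label{lem:realize}
Let $s(n)$, $n\ge1$, be a bounded positive sequence with
$\frac12\le s(n+1)/s(n)\le2$. There is a fully observed scalar system, with
$A_n^2\le2(1+\sup s)$ and $A_n^{-1}$ bounded, such that
\begin{equation}\label{eq:realize}
\Sigma_n=s(n),\qquad B_n^2=s(n)\prod_{k=1}^{n-1}(1+s(k)),\qquad n\ge 1 .
\end{equation}
\end{lemma}

\begin{proof}
Take $A_1^2=s(1)$ and $A_n^2=s(n)(1+s(n-1))/s(n-1)$ for $n\ge2$. The claims
follow by induction from $\Delta_n=\Sigma_n/(1+\Sigma_n)$.
\end{proof}

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(i)] Let $0<\epsilon\le\frac12$, let $L\ge1$ be an integer, and put
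$g^2=2\epsilon e^{2\epsilon(L+2)}$. There is a fully observed system in $\R^d$,
with $c_A=2$ and $\|B_n\|\le g$ for $n\ge1$, in which $\|\Sigma_n\|>\epsilon$ at
no fewer than $dL=d\big(\frac1{2\epsilon}\log\frac{g^2}{2\epsilon}-2\big)$ times.
\item[(ii)] For every non-decreasing sequence $g(n)\to\infty$ there is a fully
observed scalar system with $|B_n|\le g(n)$ for all large $n$ and $\Sigma_n=1$
infinitely often.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Choose disjoint intervals $J_1,\dots,J_d$ of $L$ times each. Apply
Lemma~\ref{lem:realize} in the $i$th coordinate to
$s_i(n)=2\epsilon\,2^{-\dist(n,J_i)}$. Since $\sum_ns_i(n)\le2\epsilon(L+2)$,
formula \eqref{eq:realize} gives $\|B_n\|\le g$. On each $J_i$ we have
$\|\Sigma_n\|=2\epsilon$.

(ii) Choose $t_1<t_2<\cdots$ with $g(t_i)\ge e^{(3i+1)/2}$, and let
$s(n)=\max_i2^{-|n-t_i|}$. For $t_i\le n<t_{i+1}$ we have
$\sum_{k<n}s(k)\le3i+1$, so $B_n^2\le g(n)^2$. Also $\Sigma_{t_i}=1$.
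\end{proof}

Thus \eqref{eq:count} with $S=\{0\}$ is optimal up to a constant factor for large
$g$, and boundedness is the weakest growth bound under which
Theorem~\ref{thm:rank}(ii) holds. The next theorem shows that the exponents
impose no constraints on the ranks or the mean information spectrum other than
those found above. Under (D) and (P), the sequences $(\Sigma_n)$ and $(\Delta_n)$
have the same ranks, by Lemma~\ref{lem:compare}.

\begin{theorem}\label{thm:converse}
Fix real numbers $\mu_1\ge\dots\ge\mu_d$. Let $\mathcal C$ be the class of
regular systems with these exponents that satisfy \textup{(D)} and \textup{(P)}.
\begin{enumerate}
\item[(i)] A vector $z$ is the mean information spectrum of a system in
$\mathcal C$ if and only if $z_1\ge\dots\ge z_d\ge0$ and $z$ majorizes
$(2\mu_1^+,\dots,2\mu_d^+)$.
\item[(ii)] Integers $a$ and $b$ are the essential rank and the asymptotic rank
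of a system in $\mathcal C$ if and only if
\[
\min(1,d_+)\le a\le d_+\qquad\text{and}\qquad a\le b\le d_0 .
\]
\end{enumerate}
All these values are attained by diagonal, fully observed systems with $A_n^{-1}$
bounded.
\end{theorem}

\begin{proof}
\emph{Necessity.} For (i) this is Theorem~\ref{thm:major}. In (ii), the
inequality $a\le b$ is trivial and the upper bounds come from
Theorem~\ref{thm:rank}. If $a=0$, the bounded numbers
$\ell_j(k)\le c_\Omega\|\Sigma_k\|$ tend to zero in density. Then $d_+=0$ by
Theorem~\ref{thm:major}(iii).

\emph{Sufficiency.} Let $z$ be as in (i), let $a$ be the number of its non-zero
entries, and let $a\le b\le d_0$. Majorization forces $a\le d_+$. Every $a$
allowed in (ii) arises in this way: in $(2\mu_j^+)_j$, add the entries of index
$j>a$ to the first entry and replace them by zero. It is therefore enough to
construct a system with mean information spectrum $z$ and ranks $a$ and $b$.

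In the coordinates $i>d_0$ take the constant propagator $e^{\mu_i}$. The
variances there tend to zero. If $d_0\geq 1$, Rado's theorem gives positive
weights $p_\pi$ of sum one, indexed by some permutations $\pi$ of
$\{1,\dots,d_0\}$, such that
\[
2\mu_i=\sum_\pi p_\pi z_{\pi(i)},\qquad i\le d_0 .
\]
Divide time into consecutive stages $l=1,2,\dots$. Stage $l$ contains the
following intervals $J$, each carrying a profile $h(J)\in\R^{d_0}$ and each
followed by a gap of $l$ times:
\begin{itemize}
\item for each $\pi$, an interval of type $\pi$, of length
$\lceil p_\pi l^2\rceil$, with $h_i(J)=e^{z_{\pi(i)}}-1$;
\item one special interval of length one, with $h_i(J)=1$ for $i\le b$ and
$h_i(J)=0$ for $i>b$.
\end{itemize}
Stage $l$ has length $l^2+O(l)$, so the times of type $\pi$ have density $p_\pi$.
Apply Lemma~\ref{lem:realize} in each coordinate $i\le d_0$ to
\[
s_i(n)=\frac1n+\sup_Jh_i(J)\,2^{-\dist(n,J)} .
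\]
This is legitimate because each of the two terms is bounded and changes by a
factor of at most two in one step. Let $J(n)$ be an interval nearest to $n$. The
distance from $n$ to all the other intervals tends to infinity, and so
\begin{equation}\label{eq:profile}
s_i(n)=h_i(J(n))\,2^{-\dist(n,J(n))}+o(1).
\end{equation}
It follows that
$\frac1n\sum_{k<n}\log(1+s_i(k))\to\sum_\pi p_\pi z_{\pi(i)}=2\mu_i$. Since
$\log s_i(n)=O(\log n)$, formula \eqref{eq:realize} shows that the $i$th diagonal
entry of $B_n$ grows at the exact rate $\mu_i$. The system is thus regular with
the prescribed exponents.

By \eqref{eq:profile}, $\lambda_j(\Sigma_n)\to e^{z_j}-1$ along the union of the
intervals of all types $\pi$, which has density one. So the mean information
spectrum is $z$ and the essential rank is $a$. Every profile has at most $b$
non-zero entries, whence $\lambda_{b+1}(\Sigma_n)\to0$. Along the special
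intervals, $b$ eigenvalues tend to one. So the asymptotic rank is $b$.
\end{proof}

In particular, the asymptotic rank can be one although all the exponents are
positive. This cannot happen for the stationary systems of the next section,
unless $d=1$.

\section{Stationary and autonomous linear dynamical systems}\label{sec:stat}

\subsection{The order of the neutral eigenvalues}\label{sec:ergodic}

Let $\theta$ be an invertible ergodic transformation preserving a probability
measure $\Prob$. Let $A_n=A(\theta^{n-1}\omega)$, where $A$ and $A^{-1}$ are
bounded and measurable, and put $B_{-n}(\omega)=B_n(\theta^{-n}\omega)^{-1}$. The
matrices $H_n,Q_n,\Delta_0$ are measurable in $\omega$ and need not be
stationary. We assume that (D) and (P) hold almost surely, with constants that
may depend on $\omega$.

By Oseledets' theorem \cite{Arnold,Oseledets}, the system is almost surely
regular, with non-random exponents. There is a measurable splitting
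$\R^d=E^u\oplus E^c\oplus E^s$, with dimensions $d_+$, $d_c=d_0-d_+$ and $d-d_0$,
and $A(\omega)$ maps each summand at $\omega$ onto the same summand at
$\theta\omega$. The norms $\|B_n|_{E^s}\|$ and $\|B_{-n}|_{E^u}\|$ decay
exponentially, and $\frac1n\log\|B_nv\|\to0$ uniformly over unit vectors
$v\in E^c$. A vector outside $E^c$ grows exponentially in at least one direction
of time.

Let $\nu_1(n)\ge\dots\ge\nu_{d_c}(n)$ be the min-max values of the quotient
\eqref{eq:quotient} restricted to $E^c(\omega)$. They lie in $(0,1]$ and depend
only on the neutral dynamics.

\begin{theorem}\label{thm:ergodic}
Under these assumptions there are finite positive random variables $C$ and $\Psi$
such that, almost surely, for all $n\ge1$ and $1\le j\le d_c$,
\[
\frac{\kappa'\,\nu_j(n)}{\Psi(\theta^n\omega)}\le\lambda_{d_++j}(\Delta_n)
\le\lambda_{d_++j}(\Sigma_n)\le C(\omega)\,\nu_j(n).
\]
If $d_+\ge1$, then also $\lambda_{d_+}(\Delta_n)\ge\kappa'/\Psi(\theta^n\omega)$.
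In particular, $\log\lambda_{d_++j}(\Delta_n)-\log\nu_j(n)$ is bounded in
probability, and the essential rank is almost surely equal to $d_+$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:compare} it suffices to estimate the min-max values of
$\varphi_n$ on $\R^d$.

\emph{Lower bounds.} Let $\Phi=1+\sum_{k\ge1}\|B_{-k}|_{E^u}\|^2$. Let
$\eta(\omega)\ge1$ be the least constant, at least one, such that
$\|u\|^2+\|v\|^2\le\eta\|u+v\|^2$ for $u\in E^u$ and $v\in E^c$. Put
$\Psi=2\eta\Phi$. For $u\in E^u(\omega)$ we have
$\sum_{k=0}^n\|B_ku\|^2\le\Phi(\theta^n\omega)\|B_nu\|^2$, which gives the bound
on $\lambda_{d_+}$. Next choose $Y\subset E^c(\omega)$ of dimension $j$ on which
$\varphi_n\ge\nu_j(n)$. For $u\in E^u(\omega)$ and $v\in Y$,
\[
\sum_{k=0}^n\|B_k(u+v)\|^2
\le2\Phi(\theta^n\omega)\|B_nu\|^2+\frac{2\|B_nv\|^2}{\nu_j(n)}
\le\frac{\Psi(\theta^n\omega)}{\nu_j(n)}\|B_n(u+v)\|^2 .
\]
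Since $E^u\oplus Y$ has dimension $d_++j$, the lower bound follows.

\emph{Upper bound.} Here $C$ denotes constants that depend only on $\omega$.
Choose $Y\subset E^c(\omega)$ of dimension $d_c-j+1$ on which
$\varphi_n\le\nu_j(n)$. Let $x=v+w$ with $v\in Y$ and $w\in E^s(\omega)$, and put
$t=\sum_{k=0}^n\|B_kx\|^2$. Then
\[
\|w\|^2\le\sum_{k\ge0}\|B_kw\|^2\le C\|w\|^2\le C\|x\|^2\le Ct .
\]
Hence $\sum_{k=0}^n\|B_kv\|^2\le Ct$, and therefore
\[
\|B_nx\|^2\le2\|B_nv\|^2+2\|B_nw\|^2\le C\big(\nu_j(n)+\|B_n|_{E^s}\|^2\big)t .
\]
The uniform convergence on $E^c$ gives $\nu_j(n)\ge e^{-o(n)}$, so
$\|B_n|_{E^s}\|^2\le C\nu_j(n)$. Thus $\varphi_n\le C\nu_j(n)$ on $Y\oplus E^s$,
which has codimension $d_++j-1$. This proves the upper bound.

Finally, the law of $\Psi(\theta^n\omega)$ does not depend on $n$, which gives
boundedness in probability. By Birkhoff's theorem, $\Psi(\theta^n\omega)$ is
bounded on a set of times of positive density. So the essential rank is at least
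$d_+$, and Theorem~\ref{thm:rank} gives equality.
\end{proof}

\begin{corollary}\label{cor:simple}
In the setting of Theorem~\ref{thm:ergodic}, suppose that $d_c=1$.
\begin{enumerate}
\item[(i)] Let $\theta$ be the time-$\tau$ map of a $C^1$ vector field $f$ on
$\R^d$, and let $A=D\theta$. Suppose that $\Prob$ has compact support and that
$f\ne0$ almost surely. Then $\lambda_{d_++1}(\Delta_n)=O(1/n)$ almost surely, and
$\log(n\lambda_{d_++1}(\Delta_n))$ is bounded in probability. The asymptotic rank
is almost surely $d_+=d_0-1$.
\item[(ii)] Let $X_n=\log\|B_n|_{E^c}\|$. Suppose that
$(X_{\lfloor nt\rfloor}/\sqrt n)_{0\le t\le1}$ converges in law to $\varsigma$
times a standard Brownian motion, with $\varsigma>0$. Then
$-n^{-1/2}\log\lambda_{d_++1}(\Delta_n)$ converges in law to $2\varsigma|\xi|$,
where $\xi$ is a standard normal variable.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The vectors $B_nf(\omega)=f(\theta^n\omega)$ are bounded for
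$n\in\mathbb Z$, so $f(\omega)$ spans $E^c$. By Birkhoff's theorem, almost
surely,
\[
n\nu_1(n)=(1+o(1))\,\|f(\theta^n\omega)\|^2\big/\,\Ex\|f\|^2 .
\]
The claims follow from Theorem~\ref{thm:ergodic}.

(ii) Here
\[
-\log\nu_1(n)=\log\sum_{k=0}^ne^{2(X_k-X_n)}
=2\Big(\max_{0\le k\le n}X_k-X_n\Big)+O(\log n).
\]
For a standard Brownian motion on $[0,1]$, the maximum minus the final value has
the law of $|\xi|$. The continuous mapping theorem and Theorem~\ref{thm:ergodic}
give the result.
\end{proof}

\subsection{An example with independent neutral modes}

Exceptional times occur even when the propagators are independent. In the
following example the asymptotic rank is decided by a recurrence property, and
for $d\ge3$ it lies strictly between $d_+$ and $d_0$.

\begin{proposition}\label{prop:polya}
Consider the fully observed system with
$A_n=\diag(e^{\xi_{n,1}},\dots,e^{\xi_{n,d}})$, where the $\xi_{n,i}$ are
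independent and uniform on $\{-1,1\}$. Almost surely all the exponents vanish,
the essential rank is $0$, and the asymptotic rank is $\min(d,2)$.
\end{proposition}

\begin{proof}
The first two claims follow from the law of large numbers and
Theorem~\ref{thm:rank}. The diagonal entries of $\Delta_n$ are independent copies
of the process
\[
V_n=\Big(\sum_{k=0}^ne^{2(X_k-X_n)}\Big)^{-1}\le e^{-2(M_n-X_n)},
\]
where $X_n$ is a simple random walk and $M_n=\max_{0\le k\le n}X_k$. By time
reversal and the reflection principle,
$\Prob(M_n-X_n=y)=\Prob(M_n=y)\le Cn^{-1/2}$ uniformly in $y$. Hence
$p_n=\Prob(V_n>\epsilon)$ is $O(n^{-1/2})$ for each $\epsilon>0$. For $d\ge3$,
the probabilities $\Prob(\lambda_3(\Delta_n)>\epsilon)\le\binom d3p_n^3$ are
summable. So the asymptotic rank is at most $2$.

For the lower bound, apply the equality in Lemma~\ref{lem:major} and
Lemma~\ref{lem:compare} to one coordinate. They give
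$(1+e^2)\sum_{k=1}^nV_k\ge\log\sum_{k=0}^ne^{2X_k}\ge2M_n$, so
$\sum_{k\le n}\Ex V_k\ge c\sqrt n$. On the other hand,
\[
\Ex V_k\le p_k+Ck^{-1/2}\sum_{y\ge0}\min(\epsilon,e^{-2y}),
\]
and the last sum tends to zero with $\epsilon$. We can therefore fix $\epsilon$
so that $\sum_{k\le n}p_k\ge c\sqrt n/2$ for all $n$. Then $\sum p_k^2=\infty$,
because a square-summable sequence has partial sums $o(\sqrt n)$.

Let $F_n$ be the event that the first $\min(d,2)$ diagonal entries of $\Delta_n$
exceed $\epsilon$. We have shown that $\sum\Prob(F_n)=\infty$. For $k<n$ we have
$1/V_n\ge\sum_{l=k}^ne^{2(X_l-X_n)}$. The right side is independent of the first
$k$ steps and has the law of $1/V_{n-k}$. Thus
$\Prob(F_k\cap F_n)\le\Prob(F_k)\Prob(F_{n-k})$. The count
$K_n=\sum_{k=1}^n\mathbf 1_{F_k}$ then satisfies
$\Ex K_n^2\le\Ex K_n+2(\Ex K_n)^2$, and $\Ex K_n\to\infty$. By the
Paley--Zygmund inequality, infinitely many $F_n$ occur with positive probability.
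Changing finitely many signs changes each diagonal entry of $\Delta_n$ by a
factor bounded uniformly in $n$. So the asymptotic rank is a tail variable, and
Kolmogorov's zero-one law completes the proof.
\end{proof}

\subsection{Autonomous systems}

For constant $A$, $H$ and $Q$, the convergence of the covariances in the presence
of neutral modes is classical \cite{dSGG}. Theorem~\ref{thm:ergodic} gives the
rates, which are the familiar ones of polynomial regression, and it allows the
observations to depend on time.

\begin{corollary}\label{cor:aut}
Let $A_n\equiv A$ be invertible, and assume \textup{(D)} and \textup{(P)}. The
$d_+$ leading eigenvalues of $\Delta_n$ are bounded away from zero. Up to factors
bounded above and below, the next $d_0-d_+$ are obtained by listing
$n^{-1},n^{-3},\dots,n^{-(2k-1)}$ for each complex Jordan block of $A$, of size
$k$, whose eigenvalue has modulus one.
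\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:ergodic} on a one-point probability space, where $\Psi$ is
constant. The $\nu_j(n)$ are computed in Appendix~\ref{app:jordan}.
\end{proof}

\section{Discussion}\label{sec:disc}

For a bounded, detectable, linear perfect model, the error covariances
concentrate on the strictly unstable subspace along a set of times of density
one. A neutral direction can regain a fixed amount of variance, but only at a
number of times that is logarithmic in its growth. The bound $d_0$ of
\cite{GGACJ} remains the best bound valid at all times that can be read from the
exponents alone. We have not found a formula for the asymptotic rank of a given
system, and Proposition~\ref{prop:polya} shows that it depends on finer
properties of the dynamics.

These results do not say that an AUS algorithm may discard the neutral directions
from the outset. The error along them is removed by gains that are small but need
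not be summable. For $A_n=H_n=Q_n=1$, for instance, a filter started from
$\Delta_0=0$ never corrects its initial error.

Since Theorems~\ref{thm:count}, \ref{thm:rank} and~\ref{thm:null} need no
stationarity, they apply to each run of an extended Kalman filter without model
noise or inflation, provided that the Jacobians along the run are bounded and
satisfy (D). The exponents are then those of that sequence of Jacobians. Relating
them to the exponents of the true trajectory, and allowing for model error, are
not addressed here.

\appendix
\section{Jordan blocks on the unit circle}\label{app:jordan}

We record the elementary computation used in Corollary~\ref{cor:aut}. The numbers
$\nu_j(n)$ are unchanged by complexification, and they change by bounded factors
under a change of scalar product on $E^c$. We may therefore assume that
$A|_{E^c}$ is an orthogonal sum of blocks $\zeta e^{N}$, where $|\zeta|=1$ and
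$N$ is the $k\times k$ matrix with ones on the superdiagonal and zeros elsewhere.
Substitute $v=A^{-n}x$ in \eqref{eq:quotient}. The values $\nu_j(n)$ contributed
by one block are then the reciprocals of the eigenvalues of
\[
C_n=\sum_{i=0}^ne^{-iN^T}e^{-iN}.
\]
With $\Lambda=\diag(1,n,\dots,n^{k-1})$ we have
$e^{-iN}=\Lambda^{-1}e^{-(i/n)N}\Lambda$. Hence, if $\mathbf e_1$ is the first
basis vector,
\[
\frac1n\Lambda^{-1}C_n\Lambda^{-1}
=\frac1n\sum_{i=0}^ne^{-(i/n)N^T}\Lambda^{-2}e^{-(i/n)N}
\longrightarrow\int_0^1e^{-tN^T}\mathbf e_1\mathbf e_1^Te^{-tN}\,dt .
\]
The limit is the Gram matrix of the polynomials $(-t)^l/l!$, $0\le l<k$, so it is
positive definite. Thus $C_n$ lies between two positive multiples of
$n\Lambda^2$, and its eigenvalues have the orders $n,n^3,\dots,n^{2k-1}$.

\end{document}
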